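# A short proof for the zigzag facets of the Windy Postman polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the odd, even-even and odd-odd zigzag inequalities for the Windy Postman Problem. Each of them is defined by a partition of the vertices into four parts. They are known to be valid, and to be facet-inducing when the parts are connected and the shrunk graph satisfies a completeness condition and an orientation condition. We prove these results under the same hypotheses, with one self-contained argument for the three families. The main step builds tours in pairs from a single half-integral point, so that their tightness can be deduced from validity. No rank computation or external lifting theorem is needed. The known bound of two on the Chvátal–Gomory rank is also recovered.

**Key Words:** Polyhedral Combinatorics, Facets, Arc Routing, Windy Postman Problem, Zigzag Inequalities.

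## 1 Introduction

The Windy Postman Problem (WPP) asks for a cheapest closed walk covering all the edges of a connected graph, when the cost of an edge depends on the direction in which it is used. The problem goes back to Minieka ([6]), and its polyhedron was studied by Grötschel & Win ([5]).

Corberán, Plana & Sanchis ([3]) found a family of facets given by the odd zigzag inequalities. Two more families, the even-even and odd-odd zigzag inequalities, were added by Corberán, Oswald, Plana, Reinelt & Sanchis ([2]). The main theoretical result of [2], stated in its Theorems 1 to 4, is that these two families are valid and, under the conditions of Theorem 2 below, facet-inducing. (We use the numbering of the manuscript version of [2].)

As far as we know, the argument in [2] is the only published one for these two families of facets. In the even-even case it calls for seven linearly independent tours on a graph with four vertices, and for one more tour for each variable outside a set of ten. Finding these tours and checking their tightness and rank are left to the reader. A lifting theorem from [4] then gives the result for general graphs. The odd-odd case is stated by analogy.

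Here the three families are treated together and all the tours are exhibited. The idea is as follows. A half-integral point $x^*$ violates the inequality $\alpha x\ge\beta$ by exactly $\frac12$. If $2x^*$ plus a correction of $\alpha$-value one is the sum of two tours, then the values of these tours add up to $2\beta$, and validity forces both to be tight. The necessary decompositions come from two flows on $K_4$ that do not depend on the family.

This pairing argument is our contribution, and the remaining ingredients are borrowed. Points shaped like $x^*$ motivate the inequalities in [2, 3]. Our validity proof is the rounding argument of Proposition 2 in [2], with a different choice of cuts in one case. The use of one tour per remaining variable also follows [2]. The last step, which we prove directly, is a special case of the lifting theorem in [4], whose setting comes from Naddef & Rinaldi ([7]).

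Section 2 fixes the notation. Section 3 contains the definitions and the two proofs, and Section 4 discusses the Chvátal–Gomory rank.

## 2 Problem formulation and notation

Let $G=(V,E)$ be a connected graph, possibly with parallel edges. Each edge $e$ gives two opposite arcs $e^+$ and $e^-$. There is a variable $x_a$ for each arc $a$, and we identify $a$ with its unit vector in $\mathbb R^{2|E|}$.

For disjoint $S_1,S_2\subseteq V$, we write $(S_1,S_2)$ for the set of edges between them, and $x(S_1:S_2)$ for the sum of $x$ over the arcs from $S_1$ to $S_2$. We put $\delta(S)=(S,V\setminus S)$, and call $S$ *odd* or *even* according to the parity of $|\delta(S)|$. For $A\subseteq E$, $x(A)$ is the sum of $x$ over both arcs of all the edges in $A$.

A *circulation* is a real vector that satisfies the *symmetry equations*, i.e., inflow equals outflow at every vertex. Circulations form a linear space of dimension $2|E|-|V|+1$. A *tour* is an integer circulation satisfying the trivial and traversing inequalities

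$$x_a\ge0\quad\text{for every arc }a,\tag{1}$$

$$x_{e^+}+x_{e^-}\ge1\quad\text{for every }e\in E.\tag{2}$$

The convex hull of the tours is denoted by $\mathrm{WPP}(G)$.

Every circulation satisfies $2x(S:V\setminus S)=x(\delta(S))$. Hence tours satisfy the *odd-cut inequalities*

$$x(S:V\setminus S)\ge\tfrac12\big(|\delta(S)|+1\big)\quad\text{for every odd }S.\tag{3}$$

## 3 Zigzag inequalities

Partition $V$ into four parts $M^1,\dots,M^4$, pictured in this order as the corners of a square. The edges in $C=\delta(M^1\cup M^3)$ are *side edges*, and those in $(M^1,M^3)\cup(M^2,M^4)$ are *diagonal edges*. Each family specifies which parts are odd, and a *zigzag direction* on each side of the square:

| Family | Odd parts | Zigzag directions |
|---|---|---|
| odd | all four | $1\to2,\ 2\to3,\ 3\to4,\ 4\to1$ |
| even-even | $M^2,M^4$ | $1\to2,\ 2\to3,\ 4\to3,\ 1\to4$ |
| odd-odd | $M^2,M^3$ | $1\to2,\ 2\to3,\ 3\to4,\ 1\to4$ |

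For a side edge $e$, we let $e^+$ be its arc in the zigzag direction. Given $\mathcal F\subseteq C$, the *prescribed arc* of $e\in C$ is $e^+$ if $e\notin\mathcal F$, and $e^-$ if $e\in\mathcal F$. We require that

$$\text{exactly }\lceil |C|/2\rceil\text{ prescribed arcs enter }M^1\cup M^3.\tag{4}$$

For the three families, this is condition (7), (10) and (13) of [2], respectively.

Let $X_{ij}=x(M^i:M^j)$, $m_{ij}=|(M^i,M^j)|$, $f_{ij}=|(M^i,M^j)\cap\mathcal F|$ and $x(F_{zz})=\sum_{e\in\mathcal F}x_{e^+}$. The *odd*, *even-even* and *odd-odd zigzag inequalities* are, in this order,

$$\begin{aligned}&X_{13}+X_{14}+X_{21}+X_{23}+X_{24}+X_{43}+x(F_{zz})\\&\qquad\ge\tfrac12(m_{13}+m_{14}+m_{23}+m_{24})+f_{12}+f_{34}+1,\end{aligned}\tag{5}$$

$$\begin{aligned}&X_{21}+X_{32}+X_{34}+X_{41}+X_{31}+X_{24}+X_{42}+x(F_{zz})\\&\qquad\ge\tfrac12(m_{13}+m_{23}+m_{34})+m_{24}+f_{12}+f_{14}+1,\end{aligned}\tag{6}$$

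$$\begin{aligned}&X_{21}+X_{32}+X_{43}+X_{41}+X_{23}+X_{13}+X_{31}+X_{24}+X_{42}+x(F_{zz})\\&\qquad\ge m_{13}+m_{24}+m_{23}-f_{23}+|\mathcal F|+1.\end{aligned}\tag{7}$$

These are inequalities (9), (12) and (14) of [2]. The forms (8) and (11) given there differ from the first two only by a factor of two and by symmetry equations.

We write $\alpha x\ge\beta$ for any of (5)–(7), and call a tour *tight* if $\alpha x=\beta$. Note that $\beta$ is an integer, because the sums halved in (5) and (6) are the even numbers $|\delta(M^1\cup M^2)|$ and $|\delta(M^3)|$.

### 3.1 Validity

**Theorem 1** ([2, 3]) *For every partition with the parities above and every $\mathcal F$ satisfying (4), the corresponding zigzag inequality is valid for $\mathrm{WPP}(G)$.*

**Proof:** Add up the following inequalities:

(a) inequality (1) for the non-prescribed arc of each side edge;

(b) inequality (2) for each edge in $\mathcal F\cup(M^2,M^4)$ and, in the odd-odd case, also for each edge in $(M^1,M^3)$;

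(c) inequality (3) for the sets

- $M^1$ and $V\setminus M^3$ in the odd case,
- $M^2\cup M^3$ and $M^3\cup M^4$ in the even-even case,
- $M^2$, $V\setminus M^3$ and $M^3\cup M^4$ in the odd-odd case.

Let $R$ be the sum of the four $X_{ij}$ opposite to the zigzag directions. On the left, (a) and the inequalities in (b) for $\mathcal F$ contribute $R+2x(F_{zz})$. The rest contribute

$$\begin{array}{ll}
X_{12}+X_{14}+X_{23}+X_{43}+2X_{13}+X_{24}+X_{42}&\text{(odd)},\\
R+2(X_{31}+X_{24}+X_{42})&\text{(even-even)},\\
R+2(X_{23}+X_{13}+X_{31}+X_{24}+X_{42})&\text{(odd-odd)}.
\end{array}$$

The total is $2\alpha x$ in each case. In the first one we use the symmetry equation $X_{12}+X_{32}+X_{42}=X_{21}+X_{23}+X_{24}$.

On the right, put $N=|\mathcal F|+\lceil|C|/2\rceil$. We obtain:

| Family | Sum of the right hand sides | Value of $N$ given by (4) |
|---|---|---|
| odd | $N+m_{13}+m_{24}+1$ | $m_{14}+m_{23}+2f_{12}+2f_{34}$ |
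| even-even | $N+m_{13}+2m_{24}+1$ | $m_{23}+m_{34}+2f_{12}+2f_{14}$ |
| odd-odd | $N+m_{23}+2m_{13}+2m_{24}+1$ | $m_{23}-2f_{23}+2\lvert\mathcal F\rvert$ |

The total is $2\beta-1$ in each case. Therefore, for every circulation $x$,

$$\text{the slacks of }x\text{ in (a)–(c) add up to }2(\alpha x-\beta)+1.\tag{8}$$

For a tour the slacks are non-negative and $\alpha x-\beta$ is an integer, so $\alpha x\ge\beta$. ♦

### 3.2 Facets

The *configuration graph* $G_{\mathcal C}$, with edge set $E_{\mathcal C}$, is obtained by shrinking each $M^i$ to a vertex $i$, deleting loops and keeping parallel edges. In [2], the connectivity of the parts is included in the definition of a configuration. We state it explicitly.

**Theorem 2** ([2, 3]) *In the setting of Theorem 1, suppose that each $M^i$ induces a connected subgraph. The zigzag inequality is facet-inducing for $\mathrm{WPP}(G)$ provided that*

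*(i) every two parts are joined by an edge not in $\mathcal F$;*

*(ii) there is a set $T$ formed by edges $e_{13}\in(M^1,M^3)$ and $e_{24}\in(M^2,M^4)$, together with a second edge of $(M^1,M^3)$ in the even-even case, or an edge of $(M^1,M^4)\cap\mathcal F$ in the odd-odd case; and*

*(iii) $E_{\mathcal C}\setminus T$ has an orientation, with indegree equal to outdegree at each vertex, in which every side edge is oriented as its prescribed arc.*

**Proof:** We work in $G_{\mathcal C}$ until Step 5. Let $H$ be a copy of $K_4$ formed by $e_{13}$, $e_{24}$ and four side edges not in $\mathcal F$. The values of a vector $x$ on an edge $e$ are written as the pair $(x_{e^+},x_{e^-})$.

*Step 1: A half-integral point.* Take the incidence vector of the orientation in (iii). Add $\frac12$ to both arcs of $e_{13}$ and $e_{24}$, and to the zigzag arcs of the four sides of $H$. In the odd case the result is a circulation. In the other cases the four zigzag arcs carry one extra unit from vertex 1 to vertex 3 (even-even) or to vertex 4 (odd-odd), and we send it back along the third edge of $T$.

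The resulting circulation $x^*$ has values $(\frac32,0)$ on the sides of $H$ and $(\frac12,\frac12)$ on its diagonals. It traverses every other edge exactly once, using the prescribed arc if it is a side edge. Thus $x^*$ has no slack in (a) or (b). Each cut in (c) contains exactly two sides of $H$, so $x^*(\delta(S))=|\delta(S)|+1$ and there is no slack in (c) either. By (8),

$$2\alpha x^*=2\beta-1.\tag{9}$$

*Step 2: Two tours for each edge $h$ of $H$.* For this step only, rotate the labels of the square so that $h$ joins 1 and 2, or 1 and 3. Consider the following circulation $\varphi$ on $H$.

- If $h=\{1,2\}$, send $\frac32$ along $1\to2$, send $\frac12$ along $2\to3$, $4\to3$ and $4\to1$, and send $1$ along $2\to4$ and $3\to1$.
- If $h=\{1,3\}$, send $1$ along $2\to4$, and send $\frac12$ back along each of the paths $4\to1\to2$ and $4\to3\to2$.

Both $x^*+\varphi$ and $x^*-\varphi$ have an integer net flow $x_{e^+}-x_{e^-}$ on every edge. Turn each of them into a tour with the same net flows: a non-zero net flow is realized by traversals in one direction only, and a zero net flow by the values $(1,1)$. The two tours agree with $x^*$ outside $H$. Whatever the zigzag directions are, their values on $H$ are as follows.

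| Edge | $x^*$ | The two tours, in some order |
|---|---|---|
| $h$, if it is a side | $(\frac32,0)$ | $(1,1)$ and $(3,0)$ |
| $h$, if it is a diagonal | $(\frac12,\frac12)$ | $(1,1)$ and $(1,1)$ |
| any other side | $(\frac32,0)$ | $(1,0)$ and $(2,0)$ |
| any other diagonal | $(\frac12,\frac12)$ | $(1,0)$ and $(0,1)$ |

Call them $y^h$ and $z^h$, where $y^h$ has values $(1,1)$ on $h$. The table shows that $y^h+z^h=2x^*+h^++h^-$. With $c_h=\alpha_{h^+}+\alpha_{h^-}$, equation (9) gives

$$\alpha y^h+\alpha z^h=2\beta-1+c_h.\tag{10}$$

*Step 3: Nine affinely independent tight tours.* By (5)–(7), $c_h$ is 1 or 2. By (10) and Theorem 1, both tours are tight if $c_h=1$, and one of them is tight if $c_h=2$.

We claim that $y^h$ can always be taken to be tight. For a diagonal, this is just a choice of names. The only side with $c_h=2$ is $\{2,3\}$ in the odd-odd case. It lies in all three cuts in (c), and $z^h$ traverses it three times, so $z^h(\delta(S))\ge|\delta(S)|+2$ for each of them. Thus $z^h$ has three positive integer slacks and, by (8), is not tight. This proves the claim.

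We now have six tight tours $y^h$, and three tight tours $z^h$ for the sides $\{1,2\}$, $\{3,4\}$ and $\{1,4\}$. Each of the last three has value 3 on an arc where the other two have value at most 2. So none of them lies between the other two, and they are affinely independent.

Next, for $h\in H$, consider the affine function $x_{h^-}$ if $h$ is a side, and $x_{h^+}+x_{h^-}-1$ if $h$ is a diagonal. It equals 1 at $y^h$ and 0 at the other eight tours. Hence all nine tours are affinely independent.

*Step 4: One tight tour for each arc outside $H$.* Let $a$ be an arc of an edge $e\notin H$. Let $h$ be the edge of $H$ parallel to $e$, and $b$ the arc of $h$ in the direction of $a$.

Unless $e\in\mathcal F$ and $a=e^+$, we have $\alpha_a=\alpha_b$. Since $y^h$ traverses $h$ in both directions, $y^h+a-b$ is then a tight tour.

If $e\in\mathcal F$ and $a=e^+$, take
$$u=z^h-2h^++e^+-e^-.$$
This is a tour, with values $(1,0)$ on both $h$ and $e$. Since $\alpha_{e^+}=\alpha_{h^+}+1$ and $\alpha_{e^-}=\alpha_{h^-}$, we have $\alpha u=\alpha z^h+1-c_h$. By (10), $\alpha u+\alpha y^h=2\beta$, so $u$ is tight.

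Outside $H$, the nine tours of Step 3 agree with $x^*$, while the new tours differ from $x^*$ by the vectors $e^-$ and $e^+$ (for $e\notin\mathcal F$), or $e^-$ and $e^+-e^-$ (for $e\in\mathcal F$). These vectors are linearly independent. We therefore have
$$9+2(|E_{\mathcal C}|-6)=2|E_{\mathcal C}|-3$$
affinely independent tight tours. This number is the dimension of the space of circulations of $G_{\mathcal C}$, so the differences of these tours span a hyperplane of that space.

*Step 5: From $G_{\mathcal C}$ to $G$.* Every tight tour of $G_{\mathcal C}$ extends to a tight tour of $G$. Indeed, traverse each edge inside a part once in each direction. The imbalances at the vertices are integers that add up to zero in each part, so they can be cancelled along paths inside the connected parts. All the added arcs have coefficient zero.

Let $W$ be the span of the differences of tight tours of $G$, and consider the map that restricts circulations of $G$ to $E_{\mathcal C}$. By Step 4, the image of $W$ has codimension at most one.

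The kernel of the map consists of the circulations supported inside the parts. It has an integer basis and contains the vector equal to 1 on all the inside arcs, so it is spanned by its non-negative integer members. Adding such a member to a tight tour gives a tight tour. Hence $W$ contains the kernel, and so it has codimension at most one among the circulations of $G$.

Finally, adding both arcs of a side edge to a tight tour gives a tour that is not tight. The face induced by $\alpha x\ge\beta$ is thus proper and has codimension at most one in $\mathrm{WPP}(G)$, i.e., it is a facet. ♦

## 4 Zigzag inequalities and Chvátal–Gomory rank

A *mod-2 cut* of an integer system (see [1]) is obtained by adding some of its constraints so that all the coefficients become even, dividing by two, and rounding up the right hand side.

**Proposition 1** ([2]) *In the setting of Theorem 1, every zigzag inequality is obtained from (1), (2) and the symmetry equations by two rounds of mod-2 cuts. In particular, its Chvátal–Gomory rank is at most two.*

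**Proof:** The inequalities (2) for $\delta(S)$ and the symmetry equations for the vertices of $S$ add up to $2x(S:V\setminus S)\ge|\delta(S)|$, so (3) is a mod-2 cut. The proof of Theorem 1 then derives $2\alpha x\ge2\beta-1$ as a sum of inequalities (1)–(3) and symmetry equations. ♦

The manuscript version of [2] describes this property with the term "mod-4", while the journal abstract states it as rank at most two. The term should not be read as a single rounding of the original system. Under the hypotheses of Theorem 2, take the orientation in (iii) and put $(\frac12,\frac12)$ on every edge of $T$. This circulation satisfies (1) and (2). Its slack is $-\frac12$ in each inequality of (c), and zero in (a) and (b), except for one slack of $\frac12$ in the odd-odd case. By (8) it has $\alpha x=\beta-1$, whereas a single rounding raises a right hand side by less than one.
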